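# BOOTSTRAP CONFIDENCE SETS FOR A DISTRIBUTION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

The Beran–Millar confidence set for a distribution on $R^q$ is a ball in half-space distance, with radius found by bootstrapping $n$ observations. For every distribution and every $q<n$, the bootstrap is shown to estimate the mean of any 1-Lipschitz function of the normalized distance with error $O(qn^{-1/2}\log^2(en/q))$. For large $q$, no estimate has smaller worst-case error, apart from logarithms. Raising the critical value by any diverging multiple of this amount gives at least the nominal asymptotic level, uniformly in the distribution and the dimension. The unmodified set has the correct asymptotic level over small contamination neighborhoods of normal laws of rank at least $q/2$, and of other regular laws, if $q\to\infty$ and $q\log^2n=o(n^{1/2})$. This fails if $q/n^{1/2}\to\infty$. Without regularity, the level can tend to zero as soon as $q/n^{1/3}\to\infty$.

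*Key words and phrases.* Confidence set, half-space distance, bootstrap, growing dimension, minimax bound, anti-concentration.

## 1. Introduction

Beran and Millar (1986) constructed an affinely invariant confidence set for a multivariate distribution, which applies equally to discrete, continuous and singular data. Their theory holds the dimension fixed. Already in dimension five, their simulations found the actual level below the nominal one in 34 of 36 cases, and they asked whether the critical values could be refined. This paper determines, up to logarithms, how the worst-case error of the bootstrap grows with dimension and how large a refinement is needed.

**1.1. The half-space ball.** Let $\hat P_n$ be the empirical distribution of i.i.d. observations $x_1,\dots,x_n$ from $P$ on $R^q$. Put

$$d(P,Q)=\sup_A|P(A)-Q(A)|,\qquad T_n=n^{1/2}d(\hat P_n,P),$$

where $A$ ranges over closed half-spaces. Let

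$$\theta_n(P)=ET_n,\qquad t_n(\alpha,P)=\inf\{t:P^n[T_n>t]\le\alpha\}.$$

The confidence set is

$$C_n(\alpha)=\{Q:n^{1/2}d(\hat P_n,Q)\le t_n(\alpha,\hat P_n)\}.$$

Beran and Millar estimate its risk by $\theta_n(\hat P_n)+t_n(\alpha,\hat P_n)$. Write $T_n^*$ for the bootstrap version of $T_n$, and $E^*$ for expectation given the data. Let $W_P$ be the centered Gaussian process with covariance $P(A\cap B)-P(A)P(B)$, and let $\|W_P\|=\sup_A|W_P(A)|$.

Throughout, $1\le q<n$, and $q$ may depend on $n$. The letters $c,C$ denote positive constants, absolute unless a subscript says otherwise. Set

$$\delta_n=\frac{q\log^2(en/q)}{n^{1/2}}.\tag{1.1}$$

**1.2. Dimension, risk and level.** Theorem 2 shows that, for every $P$ and every 1-Lipschitz $\psi$, the root mean square error of $E^*\psi(T_n^*)$ as an estimate of $E\psi(T_n)$ is at most $C\delta_n$. Theorem 1 shows that, for large $q$, every estimate of $\theta_n(P)$ has worst-case error of this order up to logarithms. Thus $q\approx n^{1/2}$ is the limit for estimating the law of $T_n$ uniformly in $P$, and the bootstrap reaches it.

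Theorem 3 gives the refinement. Adding $\lambda\delta_n$ to the critical value yields coverage at least $1-\alpha-C\lambda^{-2/3}$, for every $P$ and all $q<n$.

The level of the unmodified set depends also on the spread of $T_n$. For a class of regular laws and their small contaminations, defined in Section 2.4, the spread does not shrink as $q$ grows. Over that class the critical dimension for the level is again $n^{1/2}$, up to logarithms (Theorem 4). Over all laws with no atom heavier than $1/2$, it lies between $n^{1/4}$ and $n^{1/3}$, up to logarithms (Theorem 5).

**1.3. Earlier work.** After discretization, $T_n$ is a maximum of $p$ normalized sums, with $\log p$ of order $q\log n$. Gaussian approximation of such suprema was developed by Chernozhukov, Chetverikov and Kato (2014). Deng and Zhang (2020) and Chernozhukov, Chetverikov, Kato and Koike (2022) justify the bootstrap when $\log p$ is small compared with $n^{1/5}$.

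For bounded standardized coordinates with arbitrary correlations, the optimal Gaussian error over rectangles is now known to be $n^{-1/2}\log^{3/2}p$ (Aronow and Lopatto, 2026; Chernozhukov, Chetverikov, Kato and Koike, 2026). Related bootstrap results are in Lopes and Masini (2026) and Chernozhukov and Chetverikov (2026). Even if half-spaces of small variance are ignored, a bound of this form says nothing beyond $q=n^{1/3}$.

Two estimates take us past that point. The first is a replacement bound for piecewise affine functions, whose error is governed by the logarithm of the number of pieces (Sections 4.1 and 4.2). It was prompted by the rank-free Gaussian estimates in the recent work just cited. The second is a dimension-free anti-concentration inequality for half-spaces under regular laws (Section 4.3).

The Efron–Stein, Sauer, Dudley and Sudakov–Fernique inequalities are used in their textbook forms (Boucheron, Lugosi and Massart, 2013; Vershynin, 2018). So is the bound $Cv\log(e/r)$ on the $L_2$ entropy, at radius $r\le1$, of a class of sets of VC dimension $v$.

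## 2. Properties of the confidence sets in growing dimension

The proofs in this section draw on the examples of Section 3 and the propositions of Section 4.

One observation changes $T_n$ by at most $n^{-1/2}$. Hence, for every $P$,

$$\operatorname{Var}T_n\le1,\qquad |t_n(\alpha,P)-\theta_n(P)|\le C_\alpha.\tag{2.1}$$

The complement of a closed half-space is an increasing union of closed half-spaces. The absolute values in $d$ and $\|W_P\|$ may therefore be dropped.

**2.1. A minimax lower bound.** Let $k=\lceil q/2\rceil$. Let $\mathscr N$ consist of the mixtures of the standard normal law on $R^k\times\{0\}$ with point masses $p_j$ at the unit vectors $e_j$, $k<j\le q$, where $\sum p_j\le q/n$.

Whatever its trace on $R^k\times\{0\}$, a half-space can contain any subset of these atoms. So, for $P\in\mathscr N$,

$$n^{1/2}T_n=D_0+S,\qquad S=\sum_j(N_j-np_j)^+.\tag{2.2}$$

Here $N_j$ is the number of observations at $e_j$, and $D_0$ is the supremum of $n(\hat P_n-P)$ over the traces. The law of $D_0$ depends on the $p_j$ only through their sum.

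THEOREM 1. *Let $\varepsilon_n=qn^{-1/2}(\log q)^{-3/2}$. There are absolute constants $c,q_0$ such that the following hold for $q_0\le q<n$.*

(a) *Every estimate $\hat\theta$ satisfies $\sup_{P\in\mathscr N}E|\hat\theta-\theta_n(P)|\ge c\varepsilon_n$.*

(b) *Fix $\alpha\in(0,1)$ and suppose $\varepsilon_n\to\infty$. If statistics $R_n$ satisfy $\liminf_n\inf_{P\in\mathscr N}P^n[T_n\le R_n]\ge1-\alpha$, then*

$$\liminf_n\sup_{P\in\mathscr N}P^n[R_n\ge t_n(\alpha,P)+c\varepsilon_n]\ge1-\alpha.$$

PROOF. We use priors with matching moments, a device of Lepski, Nemirovski and Spokoiny (1999). Let $D=2\lceil\log q\rceil$, and let $B$ be binomial $(D,1/2)$. Let $\pi_0,\pi_1$ be the laws of $2B/D$ given that $B$ is even, respectively odd. Then

$$\int h\,d(\pi_0-\pi_1)=2^{1-D}\sum_{i=0}^D(-1)^i\binom Di h(2i/D).\tag{2.3}$$

This $D$th difference vanishes on polynomials of degree less than $D$.

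Form $m=\lfloor q/4\rfloor$ pairs of atoms. Give pair $j$ the masses $\lambda_j/n$ and $(2-\lambda_j)/n$, where the $\lambda_j$ are i.i.d. from $\pi_0$, or i.i.d. from $\pi_1$. The likelihood is a polynomial in $\lambda_j$ whose degree is the number of observations in pair $j$. The two marginal laws of the sample thus agree on the event that each pair has fewer than $D$ observations. Their variation distance is at most $m2^D/D!$, which tends to zero as $q\to\infty$.

For $0\le\lambda\le2$ and $N$ binomial $(n,\lambda/n)$,

$$u(\lambda):=E(N-\lambda)^+=E(\lambda-N)^+=\lambda(1-\lambda/n)^n+(\lambda-1)^+\lambda(1-\lambda/n)^{n-1}.$$

By (2.2), $n^{1/2}\theta_n(P)$ is a constant plus $\sum_jh(\lambda_j)$, where $h(\lambda)=u(\lambda)+u(2-\lambda)$. We have $h(\lambda)=a|\lambda-1|+h_0(\lambda)$, where $a=(1-1/n)^{n-1}\ge1/e$ and $h_0'$ is $C$-Lipschitz.

On the grid in (2.3), the second difference of $|\lambda-1|$ is $4/D$ at the center and zero elsewhere. The second differences of $h_0$ are $O(D^{-2})$. For large $q$, therefore,

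$$\Big|\int h\,d(\pi_0-\pi_1)\Big|\ge2^{1-D}\frac{4a}D\binom{D-2}{D/2-1}-CD^{-2}\ge cD^{-3/2}.$$

The two prior means $\theta^-<\theta^+$ of $\theta_n(P)$ differ by at least $c\varepsilon_n$. The prior standard deviations are at most $C(m/n)^{1/2}$, which is $o(\varepsilon_n)$ as $q\to\infty$. An estimate with error much smaller than $\theta^+-\theta^-$ would distinguish the two marginal laws. This proves (a).

For (b), let $\bar\theta$ be the midpoint of $\theta^-$ and $\theta^+$. Under the prior with mean $\theta^+$, (2.1) shows that $T_n>\bar\theta$ with probability tending to one. So $R_n>\bar\theta$ with probability at least $1-\alpha-o(1)$. The same is then true under the other prior, under which $t_n(\alpha,P)=\theta^-+o_p(\varepsilon_n)$. □

**2.2. The bootstrap attains the bound, up to logarithms.** No assumption on $P$ is needed.

THEOREM 2. *For all $q<n$, every $P$ on $R^q$ and every 1-Lipschitz function $\psi$,*

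$$|E\psi(T_n)-E\psi(\|W_P\|)|\le C\delta_n,\tag{2.4}$$

$$\big\{E\,[E^*\psi(T_n^*)-E\psi(T_n)]^2\big\}^{1/2}\le C\delta_n.\tag{2.5}$$

PROOF. Half-spaces have VC dimension $q+1$, and each is a pointwise limit of members of a fixed countable family of half-spaces. So Proposition 2 applies, and its part (a) is (2.4).

Apply (2.4) to $\hat P_n$. For every sample, $E^*\psi(T_n^*)$ is within $C\delta_n$ of $E^*\psi(\|W_{\hat P_n}\|)$. With independent standard normal $g_i$, we may take

$$W_{\hat P_n}(A)=n^{-1/2}\sum_ig_i\{1_A(x_i)-\hat P_n(A)\}.$$

Replacing $\hat P_n(A)$ by $P(A)$ in this sum changes $E^*\psi(\|W_{\hat P_n}\|)$ by at most $d(\hat P_n,P)$. By (2.1) and (4.5), the latter has root mean square at most $C(q/n)^{1/2}$. Proposition 2(b) now gives (2.5). □

**2.3. Refined critical values.** Write $\hat t=t_n(\alpha,\hat P_n)$, and define the affinely invariant set

$$C_n(\alpha,\lambda)=\{Q:n^{1/2}d(\hat P_n,Q)\le\hat t+\lambda\delta_n\}.$$

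THEOREM 3. *For all $q<n$, every $P$, every $\alpha\in(0,1)$ and every $\lambda>0$,*

$$P^n[C_n(\alpha,\lambda)\ni P]\ge1-\alpha-C\lambda^{-2/3}.\tag{2.6}$$

*If $0<\gamma<\min(\alpha,1-\alpha)$, then with probability at least $1-C(\gamma\lambda)^{-2}$,*

$$t_n(\alpha+\gamma,P)-\lambda\delta_n\le\hat t\le t_n(\alpha-\gamma,P)+\lambda\delta_n.\tag{2.7}$$

PROOF. Put $h=\lambda\delta_n$ and $t=t_n(\alpha+\gamma,P)$. Let $\psi$ rise linearly from 0 at $t-h$ to 1 at $t$, and be constant on either side. Then $E\psi(T_n)\ge\alpha+\gamma$. If $\hat t<t-h$, then $E^*\psi(T_n^*)\le\alpha$. By (2.5), applied to $h\psi$, this has probability at most $C(\gamma\lambda)^{-2}$.

For the upper bound, let $\psi$ rise between $t'=t_n(\alpha-\gamma,P)$ and $t'+h$. Then $E\psi(T_n)\le\alpha-\gamma$, while $\hat t>t'+h$ forces $E^*\psi(T_n^*)>\alpha$. This proves (2.7).

The first argument needs only $\gamma<1-\alpha$. It bounds the noncoverage probability by $\alpha+\gamma+C(\gamma\lambda)^{-2}$. Take $\gamma=\lambda^{-2/3}$. If this is at least $1-\alpha$, then (2.6) is trivial. □

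Let $\lambda\to\infty$ slowly. The refined set then has asymptotic level at least $1-\alpha$, uniformly in $P$ and $q$. In the range of Theorem 1(b), its critical value exceeds $t_n(\alpha,P)$ by $O_p(\lambda\delta_n)$, by (2.1) and (2.7). Theorem 1(b) says that every uniformly valid ball about $\hat P_n$ incurs such an excess for some $P$, up to logarithms and the factor $\lambda$.

**2.4. The level of the unmodified set.** Fix $K\ge1$. Call a law $P_0$ on $R^k$ *$K$-regular* if both of the following hold.

- Each projection $\langle s,x\rangle$, $|s|=1$, has a density bounded by $K$.
- Every bounded $C^1$ function $u$ with bounded gradient satisfies the log-Sobolev inequality

$$\operatorname{Ent}(u^2):=E\,u^2\log(u^2/Eu^2)\le2K\,E|\nabla u|^2.$$

The standard normal law is 1-regular. The uniform laws on $[0,1]^k$ and on the sphere of radius $k^{1/2}$, $k\ge3$, are regular with $K$ independent of $k$. A density $e^{-U}$ with $K^{-1}I\le\nabla^2U\le KI$ is $K$-regular.

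Let $\mathscr R_q(K)$ consist of the laws $(1-\eta)P_0+\eta P_1$ on $R^q$, where $P_0$ is an injective affine image of a $K$-regular law on $R^k$ with $k\ge q/2$, the law $P_1$ is arbitrary, and $0\le\eta\le\eta_K$. The constant $\eta_K>0$ is fixed in Proposition 3.

THEOREM 4. *Fix $\alpha\in(0,1)$ and $K\ge1$.*

(a) *If $q\to\infty$ and $q\log^2n=o(n^{1/2})$, then $P^n[C_n(\alpha)\ni P]\to1-\alpha$ uniformly over $\mathscr R_q(K)$.*

(b) *If $q/n^{1/2}\to\infty$, there is a sequence of laws in $\mathscr R_q(K)$ whose coverage probabilities lie within $o(1)$ of $\{0,1\}$.*

THEOREM 5. *Fix $\alpha\in(0,1)$, and consider all laws on $R^q$ with no atom heavier than $1/2$.*

(a) *If $q\log^{3/2}n=o(n^{1/4})$, then $P^n[C_n(\alpha)\ni P]\to1-\alpha$ uniformly over these laws.*

(b) *If $q/n^{1/3}\to\infty$, the coverage probability tends to zero along some sequence of such laws.*

PROOF OF THEOREMS 4 AND 5. Parts (b) are proved in Section 3. In either part (a), Proposition 3 lets us choose $\lambda\to\infty$ so slowly that, with $h=\lambda\delta_n$,

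$$\sup_t\Pr[t\le\|W_P\|\le t+3h]\to0$$

uniformly over the class. Apply (2.4) to a trapezoidal function with slopes $\pm1/h$. It follows that $\sup_tP^n[t\le T_n\le t+h]\to0$ uniformly. By (2.7), the coverage probability is within $\gamma+o(1)$ of $1-\alpha$, for each small fixed $\gamma$. □

**2.5. Extensions and open points.**

*Other classes of sets.* The proofs of Theorems 2 and 3 apply to any countable class of VC dimension at most $v$, where $1\le v\le n$, with $v$ replacing $q$ in (1.1).

*Random directions.* Beran and Millar also restrict the half-spaces to $J$ directions drawn independently of the data. This class has at most $J(N+1)$ traces on $N$ points, so its VC dimension is at most $C\log(J+1)$. Conditionally on the directions, Theorems 2 and 3 hold with $\min\{q,C\log(J+1)\}$ in place of $q$.

*What is not proved.* A logarithmic gap separates Theorems 1 and 2, and the constants have not been made numerical. Theorem 4(b) uses a vanishing contamination of a singular normal law, and does not assert failure for exactly normal data. Theorem 5 leaves the range between $n^{1/4}$ and $n^{1/3}$ open.

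## 3. Two case studies

Both examples contain $m$ *light atoms*, each of mass $1/(2n)$, which a half-space may include or exclude freely. Their contribution $S$, as in (2.2), has

$$ES=\tfrac m2\big(1-\tfrac1{2n}\big)^n\ge m/4.$$

Let $M_i$ be the bootstrap multiplicity of $x_i$. The bootstrap contribution $S^*$ is at most $\sum(M_i-1)^+$, summed over the observations at light atoms. Since $E(M_i-1)^+=(1-1/n)^n\le1/e$, we have, unconditionally,

$$ES\ge m/4>m/(2e)\ge ES^*.\tag{3.1}$$

By the Efron–Stein inequality, also

$$S\ge m/4-O_p(m^{1/2}),\qquad S^*\le m/(2e)+O_p(m^{1/2}).\tag{3.2}$$

Here and below, $O_p$ refers to the joint law of the sample and the bootstrap sample.

**3.1. Nearly normal data: proof of Theorem 4(b).** Choose $m\le q/2$ with $m/n^{1/2}\to\infty$ and $m=o(n)$. Let $P\in\mathscr N$ have $m$ light atoms, and let $P'$ be obtained by merging them into one atom. Both laws belong to $\mathscr R_q(K)$ for large $n$.

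Put $b(P)=ET_n-ET_n^*$. The term $D_0$ in (2.2) has the same law under $P$ and $P'$, and so does its bootstrap version. The merged atom contributes at most $m^{1/2}$ to the mean of $n^{1/2}T_n$ or $n^{1/2}T_n^*$. By (3.1),

$$b(P)-b(P')\ge n^{-1/2}(cm-m^{1/2})\to\infty.$$

For each $n$, select the law with the larger $|b|$.

Changing one observation changes $E^*T_n^*$ by at most $n^{-1/2}E|M_i-1|\le n^{-1/2}$. With (2.1), this gives $\hat t=ET_n^*+O_p(1)$. Hence $T_n-\hat t=b+O_p(1)$, where $|b|\to\infty$. □

**3.2. Discrete data: proof of Theorem 5(b).** Two heavy atoms will carry almost all the mass. The geometry makes it unprofitable for a half-space to separate them, so $T_n$ has very small spread.

*An unequal triple.* Take three independent centered normal variables with variances $1,M,1$. Consider the expected maximum of their partial sums, including the empty sum. Call it $\mu_+$ when the variable of variance $M$ is added second, and $\mu_-$ when it is added first or last. The last two cases agree, by reversal and symmetry. Conditioning on the sign of that variable shows that, as $M\to\infty$,

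$$(2\pi)^{1/2}\mu_+-M^{1/2}\to1,\qquad(2\pi)^{1/2}\mu_--M^{1/2}\to\tfrac12(1+2^{-1/2})<1.$$

Fix $M$ so that $\mu_+>\mu_-$.

*The distribution.* Let $\omega\to\infty$, with $\omega\le\log n$ and $\omega^2n^{1/3}\le q/3$. Put $r=\lceil n^{1/3}\rceil$, $b=\omega^2n^{1/3}$ and $m=\lceil b\rceil$. In $R^2\times R^r\times R^m$, place:

- for each $i\le r$, a triple $(1,0;e_i;0)$, $(0,1;e_i;0)$, $(2,0;e_i;0)$, with masses $b/n$, $Mb/n$, $b/n$;
- light atoms at $(0,0;0;e_j)$, $j\le m$;
- two heavy atoms at $(\pm1/10,1;0;0)$, sharing the remaining mass equally.

The sum of all coordinates but the first is positive at every atom. Rescale each point to make this sum one. The resulting law lives in an affine space of dimension $1+r+m\le q$. Its half-spaces pick out exactly the sets $\{y:\langle z,y\rangle\ge0\}$ of the original points.

Let $(u_1,u_2)$ be the first two coordinates of $z$. They rank the points of every triple in the same way, by the values $u_1,u_2,2u_1$. The other coordinates select, separately, any initial segment of each ranked triple and any subset of the light atoms. Ties only reduce the choice.

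Taking $(u_1,u_2)=(2,3)$ ranks the point of mass $Mb/n$ second and includes both heavy atoms. Separating the heavy atoms requires $u_1\ne0$ and $|u_2|\le|u_1|/10$, which ranks that point first or last.

*The triples.* Fix one of the six rankings. Let $Y_i$ be the largest partial sum of the centered counts in triple $i$.

Suppose a triple has expected counts $b_1,b_2,b_3$. Poissonizing the sample size changes its counts by at most $n^{-1/2}\sum b_l$ in mean. A centered Poisson variable can be coupled with a normal variable of the same variance, with mean absolute difference at most $C$. So $EY_i$ is within $C(1+n^{-1/2}\sum b_l)$ of its Gaussian analogue, which is 1-Lipschitz in each $b_l^{1/2}$.

In the bootstrap, $b_l$ is replaced by the observed count $N_l$, and $E|N_l^{1/2}-b_l^{1/2}|\le1$. Finally, the Efron–Stein inequality bounds the variance of $\sum Y_i$ by $C$ times the expected number of observations in the triples. The same bound holds conditionally for the bootstrap. Thus, for the sample and the bootstrap sample alike,

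$$\sum_iY_i=rb^{1/2}\mu_\pm+O_p\big(r+(rb)^{1/2}\big)=rb^{1/2}\mu_\pm+o_p(m),$$

with the sign determined by the ranking.

*Conclusion.* The centered count of the two heavy atoms together is $O_p((rb)^{1/2})=o_p(m)$. Separating them gains $O_p(n^{1/2})$ and loses $rb^{1/2}(\mu_+-\mu_-)\ge c\omega n^{1/2}$. With (3.2), this gives

$$n^{1/2}T_n\ge rb^{1/2}\mu_++m/4-o_p(m),\qquad n^{1/2}T_n^*\le rb^{1/2}\mu_++m/(2e)+o_p(m).$$

With probability tending to one, the constant $rb^{1/2}\mu_++m/5$ therefore lies above $n^{1/2}\hat t$ and below $n^{1/2}T_n$. □

## 4. Results on empirical and Gaussian processes

**4.1. Convex partitions of Gaussian space.** Let $\phi$ be the standard normal density. The first lemma is a stability statement of the kind studied by Courtade and Fathi (2020). Its proof is the Stein kernel argument of Cacoullos, Papathanasiou and Utev (1994).

LEMMA 1. *Let $f=r\phi$ be a probability density with $r$ log-concave. Let its mean be $m$ and its variance $1-\nu$. Then $\nu\ge0$, and $e(s)=r(s)-1-ms$ satisfies*

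$$\int|e|\phi\le C(\nu+m^2),\qquad e(s)\ge-C(\nu+m^2)\quad\text{for }|s|\le1.$$

PROOF. Put $D(s)=f(s)-\int_s^\infty(u-m)f(u)\,du$. Inside the support of $f$,

$$D'=f\{(\log r)'-m\}\quad\text{a.e.}$$

So $D'$ can change sign only from positive to negative. The integral term in $D$ tends to zero at both ends of the support. Hence $D\ge0$. Also $\int D=\nu$.

For a Borel set $B$, Stein's equation $k'(s)-(s-m)k(s)=1_B(s)-\int_B\phi(u-m)\,du$ has a solution with $|k'|\le2$ (Chen, Goldstein and Shao, 2011, Chapter 2). The integral of its left side against $f$ is $\int k'D$. Therefore

$$\int|f(s)-\phi(s-m)|\,ds\le4\nu.\tag{4.1}$$

Taylor's formula gives $\int|\phi(s-m)-(1+ms)\phi(s)|\,ds\le Cm^2$, and the first assertion follows.

The second assertion is trivial if $|m|>1$, because $r\ge0$. Let $|m|\le1$. By (4.1), the log-concave function $f(s)/\phi(s-m)$ is at least $1-C\nu$ somewhere in $[-2,-1]$ and somewhere in $[1,2]$. It is therefore at least $1-C\nu$ throughout $[-1,1]$. On that interval,

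$$r(s)\ge(1-C\nu)e^{ms-m^2/2}\ge1+ms-m^2/2-C\nu.\qquad\square$$

PROPOSITION 1. *Let $\Psi:R^N\to R$ be 1-Lipschitz in each coordinate, and affine on each cell of a partition of $R^N$ into $p$ convex Borel sets. Let $g$ be standard normal in $R^N$, and put*

$$h_j(s)=E\Psi(g_1,\dots,g_{j-1},s,g_{j+1},\dots,g_N).$$

*There are numbers $\mu_j\in[0,1]$ with $\sum\mu_j\le2\log p$, and numbers $a_j,b_j$ with $|a_j|\le1$ and $|b_j|\le\mu_j^{1/2}$, such that*

$$h_j'(s)=a_j+b_js+\rho_j(s)\ \text{ a.e.},\qquad\int|\rho_j|\phi+\operatorname*{ess\,sup}_{|s|\le1}|\rho_j(s)|\le C\mu_j.\tag{4.2}$$

PROOF. Discard cells of probability zero, and let $J$ be the cell containing $g$. Put

$$m=E(g\mid J),\qquad\mu_j=Em_j^2,\qquad\nu_j=1-\operatorname{Var}(g_j\mid J).$$

On a cell of probability $\pi$, Jensen's inequality gives

$$e^{|m|^2}\le E(e^{\langle m,g\rangle}\mid J)\le e^{|m|^2/2}/\pi.$$

So $|m|^2\le2\log(1/\pi)$, and averaging gives $\sum\mu_j\le2\log p$. By the decomposition of variance, $\mu_j\le1$ and

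$$E\nu_j=\mu_j.\tag{4.3}$$

Given $J$, the density of $g_j$ is $r_j\phi$, where $r_j(s)$ is proportional to the Gaussian measure of a section of the cell. The cell is convex, so $r_j$ is log-concave by Prékopa's theorem. Put $e_j(s)=r_j(s)-1-m_js$. Lemma 1 and (4.3) give

$$E\int|e_j|\phi\le C\mu_j,\qquad Ee_j(s)^-\le C\mu_j\quad(|s|\le1).$$

For almost every $s$, $Er_j(s)=1$, so that $Ee_j(s)=0$. Hence $E|e_j(s)|\le C\mu_j$ a.e. on $[-1,1]$.

Let $u$ be the gradient of $\Psi$ on $J$. Then $|u_j|\le1$, and Fubini's theorem gives $h_j'(s)=E\,u_jr_j(s)$ a.e. Take $a_j=Eu_j$, $b_j=Eu_jm_j$ and $\rho_j=Eu_je_j$. □

Suppose a random variable $w$ satisfies $\Pr[|w|\ge s]\le C\phi(s)$ for $s\ge0$. Integrating (4.2) from 0 to $w$ gives

$$\big|Eh_j(w)-h_j(0)-a_jEw-\tfrac12b_jEw^2\big|\le C\mu_j.\tag{4.4}$$

**4.2. The supremum of the empirical process.** Let $\mathscr C$ be a countable class of sets of VC dimension at most $v$, where $v\ge1$. In this subsection, $T_n$ and $\|W_P\|$ denote absolute suprema over $\mathscr C$. For weights $w=(w_1,\dots,w_N)$, put

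$$F_N(w)=\sup_{A\in\mathscr C}\Big|\sum_{i\le N}w_i\{1_A(x_i)-P(A)\}\Big|.$$

If the weights are independent of the observations, symmetrization and Dudley's inequality give

$$EF_N(w)\le C\Big(v\sum Ew_i^2\Big)^{1/2}.\tag{4.5}$$

Let $g$ denote independent standard normal weights, and put $\ell_N=\log(eN/v)$.

PROPOSITION 2. *For $n\ge v$, every $P$ and every 1-Lipschitz $\psi$, both of the following are at most $Cv\ell_n^2n^{-1/2}$:*

(a) $|E\psi(T_n)-E\psi(\|W_P\|)|$;

(b) *the root mean square of $E^*\psi(n^{-1/2}F_n(g))-E\psi(T_n)$.*

PROOF. By passage to the limit, we may assume that $\mathscr C$ is finite. Fix $N\ge v$. We work with unnormalized sums and rescale at the end.

*Step 1: a piecewise affine approximation.* Round $P(A)$ to the nearest multiple $\tilde p(A)$ of $1/N$. For $\sigma=(A,\pm)$, let $f_\sigma=\pm\{1_A-\tilde p(A)\}$. Then $|f_\sigma|\le1$ and $|Ef_\sigma(x_i)|\le1/N$.

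Let $\zeta_\sigma$ be independent uniform variables on $[0,1]$, independent of everything else. Let $\tilde\psi$ interpolate $\psi$ linearly between the integers of $[0,N^2]$, and be constant on either side. Define

$$\Psi(w)=\tilde\psi\Big(\max_\sigma\Big\{\zeta_\sigma+\sum_iw_if_\sigma(x_i)\Big\}\Big).$$

With $s=N^{-1}\sum|w_i|$, we have $|\Psi(w)-\psi(F_N(w))|\le C(1+s^2)$. If all $Ew_i^2\le2$, replacing $\psi(F_N(w))$ by $\Psi(w)$ thus changes expectations by at most $C$, even given the observations.

Fix the observations, the $\zeta_\sigma$, and any subset of the weights. By Sauer's lemma, there are at most $2(N+1)(eN/v)^v$ distinct vectors $(f_\sigma(x_i))_{i\le N}$. For each vector, only the largest $\zeta_\sigma$ matters. Partition the space of the remaining weights by the first maximizing index and by the linear piece of $\tilde\psi$ in use. The cells are convex, $\Psi$ is affine on each, and their number $p$ satisfies

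$$\log p\le Cv\ell_N.\tag{4.6}$$

*Step 2: changing the weights.* Let $y_i=2^{1/2}\xi_ig_i$, where the $\xi_i$ are independent Bernoulli $(1/2)$. Let the $w_i$ be either all equal to 1, or independent standard normal. We claim that

$$|E\psi(F_N(w))-E\psi(F_N(y))|\le Cv\ell_N^2.\tag{4.7}$$

We use a randomized Lindeberg replacement, as in Deng and Zhang (2020). Independently for each $i$, let $w_i^t$ equal $y_i$ with probability $t$, and $w_i$ otherwise. Put $G(t)=E\Psi(w^t)$. Let $H_i(s)$ be the same expectation with the $i$th weight set to $2^{1/2}s$. Then

$$G'(t)=\sum_i\{EH_i(\xi_ig_i)-EH_i(2^{-1/2}w_i)\}.\tag{4.8}$$

Let $I$ be the set of indices at which $y_i$ was chosen and $\xi_i=1$. Condition on everything except $(g_i)_{i\in I}$, and apply Proposition 1 to these variables. The Lipschitz constant $2^{1/2}$ affects only constants.

The event $\{i\in I\}$ has probability $t/2$. It is independent of the observations, the $\zeta_\sigma$ and the other weights. Consequently

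$$H_i(s)=(2/t)\,E[1\{i\in I\}h_i(s)].$$

So $H_i$ satisfies (4.2) and (4.4), with coefficients $A_i,B_i$ and with $\mu_i$ replaced by $\bar\mu_i=(2/t)E[1\{i\in I\}\mu_i]$. By (4.6),

$$\sum_i\bar\mu_i\le Cv\ell_N/t.$$

It remains to control $A_i$, since $Ew_i$ need not vanish. When the $i$th weight is zero, the maximum in $\Psi$ is almost surely attained at a unique $\sigma$ and is not an integer. Both that index and that value are independent of $x_i$. By dominated convergence, $H_i'(0)$ exists and $|H_i'(0)|\le2^{1/2}/N$. The pointwise bound in (4.2) then gives $|A_i|\le C(\bar\mu_i+1/N)$.

Both arguments of $H_i$ in (4.8) have second moment $1/2$, and both satisfy the tail condition for (4.4). The terms in $B_i$ cancel, leaving

$$|G'(t)|\le Cv\ell_N/t.$$

Integrate from $t_0=v/N$ to 1. For the initial segment, (4.5) applied to $w^{t_0}-w^0$ gives $|G(t_0)-G(0)|\le C+C(vNt_0)^{1/2}\le Cv$. This proves (4.7).

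*Step 3: changing the sample size.* Let

$$U_k=E\Psi(2^{1/2}g_1,\dots,2^{1/2}g_k,0,\dots,0).$$

In Proposition 1, (4.4) implies

$$|Eh_j(g_j)-h_j(0)|\le C\mu_j^{1/2}.\tag{4.9}$$

Average over $j\le k$, and use (4.6) and the exchangeability of the observations. This gives $|U_k-U_{k-1}|\le C(v\ell_N/k)^{1/2}$, and so

$$|U_k-U_{k'}|\le C(v\ell_N)^{1/2}|k^{1/2}-k'^{1/2}|.$$

Now $E\Psi(y)=EU_\kappa$, where $\kappa$ is binomial $(N,1/2)$, and $E|\kappa^{1/2}-(N/2)^{1/2}|\le1$. Combining this with (4.7) yields, for even $N$,

$$|E\psi(F_N(g))-E\psi(2^{1/2}F_{N/2}(g))|\le Cv\ell_N^2.\tag{4.10}$$

*Step 4: conclusion.* Replace $\psi$ by the 1-Lipschitz function $N^{1/2}\psi(\cdot/N^{1/2})$. The two cases of (4.7), with $N=n$, give

$$|E\psi(T_n)-E\psi(n^{-1/2}F_n(g))|\le Cv\ell_n^2n^{-1/2}.\tag{4.11}$$

Sum the rescaled form of (4.10) over $N=2n,4n,\dots$. The errors total at most $Cv\ell_n^2n^{-1/2}$. By the finite-dimensional central limit theorem and uniform integrability, $E\psi(N^{-1/2}F_N(g))\to E\psi(\|W_P\|)$. This proves (a).

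For (b), take $N=n$ and $V=E[\Psi(g)\mid x_1,\dots,x_n]$. Let $V_i$ be the same quantity with $g_i$ replaced by zero. It does not depend on $x_i$. The Efron–Stein inequality, (4.9) and (4.6) give

$$\operatorname{Var}V\le\sum_iE(V-V_i)^2\le C\,E\sum_i\mu_i\le Cv\ell_n.$$

Rescale, and combine this with Step 1 and (4.11). □

**4.3. The spread of the Gaussian supremum.** We return to half-spaces.

PROPOSITION 3. (a) *For each $K\ge1$ there is $\eta_K>0$ such that, for $P\in\mathscr R_q(K)$ and $h>0$,*

$$\sup_t\Pr[t\le\|W_P\|\le t+h]\le C_K(h+1/q).$$

(b) *If $P$ has no atom heavier than $1/2$, and $0<h\le1/2$, the same supremum is at most $C\{hq\log(1/h)\}^{1/2}$.*

PROOF OF (a). We first show that a fixed fraction of the expected supremum is due to the affine functions. The length of the linear component of the noise will then supply the spread.

Let $P_0$ be $K$-regular on $R^k$. Write $\|\cdot\|_2$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2(P_0)$, and let $Z$ be the isonormal Gaussian process on that space. Let $\Pi$ and $\Pi_1$ be the projections onto the affine functions and the centered affine functions. Put

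$$w=E\sup_AZ(1_A),\qquad w_\perp=E\sup_AZ((I-\Pi)1_A).$$

The log-Sobolev inequality implies $\operatorname{Var}\langle s,x\rangle\le K$ for $|s|=1$. Together with the density bound, this gives $(1_{\{l\ge0\}},l)\ge c_K\|l\|_2$ for every centered affine $l$. By Jensen's inequality,

$$w\ge E\sup_AZ(\Pi_11_A)\ge c_Kk^{1/2}.\tag{4.12}$$

*Step 1: a quadratic form.* For $\tau>0$, define

$$Q(f)=\inf_u\{\|f-u\|_2^2+\tau E|\nabla u|^2\},$$

where $u$ ranges over bounded $C^1$ functions with bounded gradient. This is the squared distance from $(f,0)$ to a linear subspace of a Hilbert space. So $Q(f)=(f,Bf)$ for a self-adjoint operator $B$ with $0\le B\le I$.

Take for $u$ a smooth ramp of width $\tau^{1/2}$ across the boundary of $A$. This shows that

$$\|B1_A\|_2^2\le Q(1_A)\le CK\tau^{1/2}=:r^2.$$

Since $B$ is a contraction, Dudley's inequality bounds $E\sup_AZ(B1_A)$ by $Cr\{k\log(e/r)\}^{1/2}$ when $r\le1$. By (4.12), we can fix $\tau$, depending only on $K$, so that

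$$E\sup_AZ(B1_A)\le w/8.\tag{4.13}$$

*Step 2: increments.* Let $f=1_A-1_{A'}$, $\Delta=\{f\ne0\}$ and $\rho=P_0(\Delta)>0$. We claim that, for some $\kappa\in(0,1]$ depending only on $K$,

$$\|\Pi f\|_2^2\ge\kappa\{\tfrac12\|f\|_2^2-Q(f)\}.\tag{4.14}$$

Choose $\rho_0$ by $\log(1/\rho_0)=\max(2,4K/\tau)$, and suppose first that $\rho\le\rho_0$. Apply the entropy inequality $Eu^2\chi\le\operatorname{Ent}(u^2)+Eu^2\log Ee^\chi$ with $\chi=1_\Delta\log(1/\rho)$. It gives

$$Eu^21_\Delta\le\frac{2KE|\nabla u|^2+Eu^2}{\log(1/\rho)}\le\tfrac12a^2,\qquad\text{where }a^2=Eu^2+\tau E|\nabla u|^2.$$

Thus $Q(f)\ge\inf_a\{\|f\|_2^2-2^{1/2}a\|f\|_2+a^2\}=\frac12\|f\|_2^2$, and (4.14) holds.

For $\rho>\rho_0$, we use the argument behind Chow's (1961) theorem on threshold functions. Write $A=\{l\ge0\}$, where $l=t-\langle s,x\rangle$ and $|s|=1$. Then $fl=|l|1_\Delta$. The density and variance bounds give

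$$(f,l)\ge\max\{\rho^2/(4K),\ \rho|El|-K^{1/2}\},\qquad\|l\|_2\le|El|+K^{1/2}.$$

Hence $\|\Pi f\|_2\ge(f,l)/\|l\|_2\ge c_K$. As $\|f\|_2\le1$, (4.14) follows.

*Step 3: comparison.* By (4.14), every increment $f$ satisfies

$$\|(I-\Pi)f\|_2^2\le(1-\kappa/2)\|f\|_2^2+\kappa(f,Bf)\le\|(1-\kappa/4)f+\kappa Bf\|_2^2.$$

The Sudakov–Fernique inequality, (4.13) and (4.12) yield

$$w_\perp\le(1-\kappa/4)w+\kappa w/8\le w-c_Kk^{1/2}.\tag{4.15}$$

*Step 4: the radial variable.* Let $P=(1-\eta)P_0+\eta P_1$, and identify $P_0$ with its affine image. The half-spaces of $R^q$ induce all half-spaces of $R^k$, and also the two trivial sets, which are their limits. With independent terms and a standard normal $\xi$,

$$W_P=(1-\eta)^{1/2}W_{P_0}+\eta^{1/2}W_{P_1}+\{\eta(1-\eta)\}^{1/2}\xi\,(P_0-P_1).$$

Moreover,

$$W_{P_0}(A)=Z((I-\Pi)1_A)+R\,(\Theta,1_A).$$

Here $R$ has the $\chi_k$ distribution, $\Theta$ is uniform on the unit sphere of the range of $\Pi_1$, and $R$, $\Theta$ and the first term are independent.

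Let $\Phi(r)$ be $\sup_AW_P(A)$ with $R$ replaced by $r$. This is a random convex function, independent of $R$. By Jensen's and Dudley's inequalities,

$$E\Phi(R)\ge(1-\eta)^{1/2}(w-1),\qquad E\Phi(0)\le(1-\eta)^{1/2}w_\perp+C(\eta q)^{1/2}+1.$$

The assertion is trivial for bounded $q$, so let $q$ be large. Since $k\ge q/2$, (4.15) allows us to fix $\eta_K$ so that $E\Phi(R)-E\Phi(0)\ge c_Kk^{1/2}$ whenever $\eta\le\eta_K$.

The variables $\Phi(R)$, $\Phi(0)$ and $R$ have variance at most 1. Chebyshev's inequality therefore gives $\Phi(R)-\Phi(0)\ge c_KR$, with a smaller $c_K$, outside an event of probability $C_K/q$.

By convexity, $\{r>0:\Phi(r)-\Phi(0)\ge c_Kr\}$ is empty or a half-line, and on it $\Phi$ has slope at least $c_K$. The part of it where $\Phi\in[t,t+h]$ has length at most $h/c_K$. The $\chi_k$ density is bounded by 1, and (a) follows. □

PROOF OF (b). Small variances are discarded before Nazarov's inequality is applied; compare Vijaykumar (2026). That inequality states that a maximum of $p$ centered jointly normal variables, with standard deviations at least $\sigma$, has density at most $\{(2\log p)^{1/2}+2\}/\sigma$ (Chernozhukov, Chetverikov and Kato, 2017).

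Almost every one-dimensional projection of $P$ has no atom heavier than $1/2$. So some half-space has probability in $[1/4,3/4]$, and $\Pr[\|W_P\|\le t]\le Ct$.

Put $L=Cq\log(1/h)$, with $C$ large, and $t_0=(hL)^{1/2}$. By the preceding bound, we need only consider $t>t_0+h$.

Choose an $h^2$-net of half-spaces in $L_2(P)$, of size at most $e^L$. By Dudley's and Markov's inequalities, the maximum of $|W_P|$ on the net is within $h$ of $\|W_P\|$, except with probability $ChL^{1/2}$. The members of the net with standard deviation below $t_0/(2L^{1/2})$ all have $|W_P(A)|\le t_0$, except with probability $2e^{-L}$. By Nazarov's inequality, the maximum over the other members lies in $[t-h,t+h]$ with probability at most $ChL/t_0$. Each of these bounds is at most $C(hL)^{1/2}$. □
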